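# AN ELEMENTARY PROOF OF THE OPTIMALITY CONDITIONS FOR THE PROBABILITY OF GOOD SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Kim and Eckman (2024) that characterizes rate-optimal sampling allocations for the probability of good selection (PGS). Necessity follows from two explicit changes to the allocation, and sufficiency from one weighted sum. The proof uses no multiplier, separation, or minimax theorem. It allows any number of good systems, unequal variances, tied means, and zero sampling ratios. We also show that one strict inequality in the published statement must be replaced by a weak one, even when the optimal allocation is unique. We determine exactly when the strict version is valid, which is the case for almost every choice of variances.

## 1 INTRODUCTION

This paper concerns a ranking-and-selection problem in which a fixed simulation budget is divided among $k$ systems and the system with the smallest sample mean is selected. The selection is good if that system's true mean is within a given tolerance of the smallest. Kim and Eckman (2024) ask which static allocations make the probability of a bad selection decay at the fastest exponential rate. Their main result, Theorem 3, answers with two conditions: the bad systems have equal error rates, and each good system satisfies a balance condition on the derivatives of those rates.

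We prove this characterization from first principles. The key observation is that a smallest error rate does not depend, to first order, on the effort given to any other bad system. We can therefore write down the changes of allocation that preserve the overall rate to first order. The two conditions say that none of these changes saves budget.

Kim and Eckman (2024) base their theorem on the Karush-Kuhn-Tucker (KKT) conditions and on rate, concavity, and gradient results of Kim et al. (2022). They omit the proof for lack of space, and we know of no published proof for several good systems. Our point of comparison is therefore the KKT derivation, which Glynn and Juneja (2004) introduced for selecting the single best system. Qin and You (2023, Section 3.3) extend it to general pure-exploration problems. The conditions stated there retain the dual variables and assume a strictly positive optimal allocation, which can fail for the PGS.

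Several of our ingredients are familiar. Equalizing rates by withdrawing effort from a comparison that has slack is standard when there is one best system; see Garivier and Kaufmann (2016, Lemma 4) and Russo (2020). Garivier and Kaufmann then obtain their balance equation by inverting the rate functions and reducing to one scalar variable. Our gradient calculation is the envelope argument of Danskin (1966), and our sufficiency argument is an instance of weak duality. Our contribution is the decoupling in Lemma 3(b), its use to give a direct proof for several good systems, and the treatment of the strict inequality.

Section 2 derives the rate function and proves the characterization. Section 3 examines the strict inequality, and Section 4 concludes.

## 2 LARGE-DEVIATIONS ANALYSIS AND OPTIMALITY CONDITIONS

### 2.1 The Rate Function for the PGS

Outputs of System $i$ are distributed as $N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$, and all outputs are independent. For a tolerance $\delta>0$ and some $1\le \ell<k$, suppose that

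$$\mu_1\le\cdots\le\mu_\ell\le\mu_1+\delta<\mu_{\ell+1}\le\cdots\le\mu_k .$$

Systems $1,\dots,\ell$ are *good* and the others are *bad*. The proofs use $\delta$ only through the inequality $\mu_\ell<\mu_{\ell+1}$. The index $j$ always denotes a bad system.

Let $\Delta^k=\{\boldsymbol\alpha\ge 0:\mathbf 1^\top\boldsymbol\alpha=1\}$. Under the static allocation $\boldsymbol\alpha\in\Delta^k$, System $i$ receives a deterministic number $N_i^n\ge1$ of the $n$ replications, with $N_i^n/n\to\alpha_i$. Write $\mu_{i,n}$ for its sample mean, $\mathscr D_n=\arg\min_i\mu_{i,n}$ for the selected system, and $\mathrm{PGS}_n=\mathrm P(\mathscr D_n\le\ell)$.

For $x\in\mathbb R$, let $\mathbf c_j(x)\in\mathbb R^k$ have components

$$c_{jj}(x)=\frac{(x-\mu_j)^2}{2\sigma_j^2},\qquad c_{ji}(x)=\frac{[(x-\mu_i)^+]^2}{2\sigma_i^2}\quad(i\ne j),$$

where $x^+=\max(x,0)$. For every $\boldsymbol\alpha\ge0$, normalized or not, define

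$$\widetilde G_j(\boldsymbol\alpha)=\min_{x\in\mathbb R}\boldsymbol\alpha^\top\mathbf c_j(x),\qquad R(\boldsymbol\alpha)=\min_{j>\ell}\widetilde G_j(\boldsymbol\alpha). \tag{1}$$

Each component of $\mathbf c_j$ is convex and continuously differentiable, is nonincreasing on $(-\infty,\mu_1]$, and is nondecreasing on $[\mu_j,\infty)$. The minimum over $x$ is thus attained in $[\mu_1,\mu_j]$. On that interval the components with $i>j$ vanish, so (1) agrees with Equation (4) of Kim and Eckman (2024). The functions in (1) are continuous, and $R(t\boldsymbol\alpha)=tR(\boldsymbol\alpha)$ for $t\ge0$.

The following known result identifies these functions as error rates. We include a proof for completeness.

**Theorem 1** (Kim et al. 2022; Kim and Eckman 2024) Under the static allocation $\boldsymbol\alpha\in\Delta^k$,

$$-\tfrac1n\log\mathrm P(\mathscr D_n=j)\to\widetilde G_j(\boldsymbol\alpha)\quad\text{and}\quad-\tfrac1n\log(1-\mathrm{PGS}_n)\to R(\boldsymbol\alpha).$$

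*Proof.* The variables $Z_i=\sqrt{N_i^n}(\mu_{i,n}-\mu_i)/\sigma_i$ are independent standard normals, and $-\log \mathrm P(Z_i>t)=(t^+)^2/2+O(1+|t|)$ uniformly in $t$. For a minimizer $x\in[\mu_1,\mu_j]$ in (1), it follows that

$$\mathrm P(\mathscr D_n=j)\ge \mathrm P(\mu_{j,n}<x)\prod_{i\ne j}\mathrm P(\mu_{i,n}>x)=e^{-n\widetilde G_j(\boldsymbol\alpha)+o(n)}.$$

Conversely, $\mathscr D_n=j$ implies $Z_i^2/2\ge N_i^n c_{ji}(\mu_{j,n})$ for all $i$. Summing gives $\sum_iZ_i^2/2\ge n\widetilde G_j(\mathbf N^n/n)$, where $\mathbf N^n=(N_1^n,\dots,N_k^n)$. By Markov's inequality,

$$\mathrm P(\mathscr D_n=j)\le(1-\theta)^{-k/2}e^{-\theta n\widetilde G_j(\mathbf N^n/n)}\qquad(0<\theta<1).$$

Letting $n\to\infty$ and then $\theta\uparrow1$ proves the first limit. Summing over the finitely many bad systems proves the second. ∎

### 2.2 The Optimality Conditions

An allocation is *optimal* if it maximizes $R$ over $\Delta^k$. One exists by continuity. It need not be unique, since two identical good systems can split their share arbitrarily. For each good system $i$, let

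$$S_i(\boldsymbol\alpha)=\sum_{j>\ell}\frac{\partial\widetilde G_j(\boldsymbol\alpha)/\partial\alpha_i}{\partial\widetilde G_j(\boldsymbol\alpha)/\partial\alpha_j}.$$

Derivatives at a zero coordinate are taken from the right. Any condition on $S_i$ includes the assertion that its ratios are defined.

**Theorem 2** (Theorem 3 of Kim and Eckman (2024), corrected) An allocation $\boldsymbol\alpha\in\Delta^k$ is optimal if and only if

(i) $\widetilde G_{\ell+1}(\boldsymbol\alpha)=\cdots=\widetilde G_k(\boldsymbol\alpha)$; and

(ii) for every $i\le\ell$, we have $S_i(\boldsymbol\alpha)=1$ if $\alpha_i>0$, and $S_i(\boldsymbol\alpha)\le1$ if $\alpha_i=0$.

**Remark 1** The published statement has $S_i(\boldsymbol\alpha)<1$ when $\alpha_i=0$. Its "if" direction follows from Theorem 2. Its "only if" direction fails on some instances, and Section 3 proves it on all the others.

### 2.3 Proof of the Optimality Conditions

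Call a bad system $j$ *active* at $\boldsymbol\alpha$ if $\widetilde G_j(\boldsymbol\alpha)=R(\boldsymbol\alpha)$.

**Lemma 3** Suppose that $z=R(\boldsymbol\alpha)>0$. For each bad $j$, we have $\alpha_j>0$, and the minimizer $x_j$ in (1) is unique. The vector $\mathbf g_j=\mathbf c_j(x_j)$, with components $g_{ji}$, has the following properties.

(a) It is the gradient of $\widetilde G_j$ at $\boldsymbol\alpha$. That is, $\widetilde G_j(\boldsymbol\beta)=\boldsymbol\beta^\top\mathbf g_j+o(\|\boldsymbol\beta-\boldsymbol\alpha\|)$ as $\boldsymbol\beta\to\boldsymbol\alpha$ with $\boldsymbol\beta\ge0$.

(b) If $j$ is active, then $x_j<\mu_{\ell+1}$. Consequently, $g_{jj}>0$ and $g_{jh}=0$ for every bad $h\ne j$.

*Proof.* Taking $x=\mu_1$ in (1) gives $0<z\le\alpha_jc_{jj}(\mu_1)$. Hence $\alpha_j>0$, so $\boldsymbol\alpha^\top\mathbf c_j$ is strictly convex and $x_j$ is unique.

(a) Let $y\in[\mu_1,\mu_j]$ minimize $\boldsymbol\beta^\top\mathbf c_j$. Since $\boldsymbol\alpha^\top\mathbf g_j\le\boldsymbol\alpha^\top\mathbf c_j(y)$,

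$$0\le\boldsymbol\beta^\top\mathbf g_j-\widetilde G_j(\boldsymbol\beta)\le(\boldsymbol\beta-\boldsymbol\alpha)^\top\big(\mathbf g_j-\mathbf c_j(y)\big).$$

As $\boldsymbol\beta\to\boldsymbol\alpha$, every limit point of $y$ minimizes $\boldsymbol\alpha^\top\mathbf c_j$. Thus $y\to x_j$ and $\mathbf c_j(y)\to\mathbf g_j$.

(b) Put $m=\mu_{\ell+1}$ and suppose that $x_j\ge m$. Then $\mathbf c_j(x_j)\ge\mathbf c_{\ell+1}(m)$ componentwise, so

$$z=\boldsymbol\alpha^\top\mathbf c_j(x_j)\ge\boldsymbol\alpha^\top\mathbf c_{\ell+1}(m)\ge\widetilde G_{\ell+1}(\boldsymbol\alpha)\ge z.$$

Therefore $m$ minimizes $\boldsymbol\alpha^\top\mathbf c_{\ell+1}$, and the derivative there, $\sum_{i\le\ell}\alpha_i(m-\mu_i)/\sigma_i^2$, is zero. This forces $\alpha_i=0$ for all good $i$. But then $z=\boldsymbol\alpha^\top\mathbf c_{\ell+1}(m)=0$, a contradiction. ∎

*Proof of Theorem 2.* Write $z=R(\boldsymbol\alpha)$ and $S_i=S_i(\boldsymbol\alpha)$, and let $\mathbf e_i$ be the $i$th unit vector.

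*Necessity.* Let $\boldsymbol\alpha$ be optimal. Equal allocation has a positive rate because $c_{j1}$ and $c_{jj}$ have no common zero. Hence $z>0$ and Lemma 3 applies.

Call a direction $\mathbf v$ *neutral* if $\boldsymbol\alpha+t\mathbf v\ge0$ for small $t>0$ and $\mathbf v^\top\mathbf g_j=0$ for every active $j$. For such a direction, as $t\downarrow0$,

$$z+o(t)=R(\boldsymbol\alpha+t\mathbf v)\le z\,(1+t\,\mathbf 1^\top\mathbf v). \tag{2}$$

The equality follows from Lemma 3(a), since the inactive rates stay above $z$. The inequality is the optimality of $\boldsymbol\alpha$, applied after rescaling $\boldsymbol\alpha+t\mathbf v$ to lie in $\Delta^k$. Thus every neutral direction has $\mathbf 1^\top\mathbf v\ge0$.

If a bad system $h$ were inactive, then $-\mathbf e_h$ would be neutral by Lemma 3(b), although its components sum to $-1$. This proves (i).

For a good system $i$, Lemma 3(b) now shows that

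$$\mathbf v=\mathbf e_i-\sum_{j>\ell}\frac{g_{ji}}{g_{jj}}\,\mathbf e_j$$

is neutral, and that $-\mathbf v$ is also neutral when $\alpha_i>0$. Since $\mathbf 1^\top\mathbf v=1-S_i$, this proves (ii).

*Sufficiency.* Assume (i) and (ii). If $z=0$, then by (i) every $\widetilde G_j$ takes its least possible value at $\boldsymbol\alpha$. The derivatives in any coordinate $i$ with $\alpha_i>0$ then vanish. This gives $S_i=0$ if $i$ is good and a zero denominator if $i$ is bad, contrary to (ii).

Hence $z>0$, and Lemma 3 applies with every bad system active. For any $\boldsymbol\beta\in\Delta^k$, definition (1) gives $R(\boldsymbol\beta)\le\boldsymbol\beta^\top\mathbf g_j$ for all $j$. Therefore

$$R(\boldsymbol\beta)\sum_{j>\ell}\frac1{g_{jj}}\;\le\;\sum_{j>\ell}\frac{\boldsymbol\beta^\top\mathbf g_j}{g_{jj}}\;=\;\sum_{i\le\ell}S_i\beta_i+\sum_{j>\ell}\beta_j\;\le\;1. \tag{3}$$

At $\boldsymbol\beta=\boldsymbol\alpha$, the first inequality is an equality by (i), and the last is an equality by (ii). Thus $R(\boldsymbol\beta)\le R(\boldsymbol\alpha)$. ∎

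**Corollary 4** Every optimal allocation gives each bad system a positive ratio. All optimal allocations have the same minimizers $x_j$, and hence the same values $S_i$.

*Proof.* The first claim, which is Corollary 4 of Kim and Eckman (2024), is contained in Lemma 3. If $\boldsymbol\alpha$ and $\boldsymbol\beta$ are both optimal, equality holds throughout (3). Then $\boldsymbol\beta^\top\mathbf c_j(x_j)=R(\boldsymbol\beta)\le\widetilde G_j(\boldsymbol\beta)$ for each $j$, so $x_j$ is also the unique minimizer for $\boldsymbol\beta$. ∎

**Remark 2** A KKT derivation also needs the content of Lemma 3. The gradients appear in the statement, and the stationarity equations reduce to (ii) once the cross-derivatives among bad systems are known to vanish. That derivation must additionally pass to a convex epigraph program, check a constraint qualification, invoke the existence of multipliers, show that the rate multipliers are positive, and eliminate all the multipliers. Displays (2) and (3) replace these steps.

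## 3 WHEN IS THE INEQUALITY STRICT?

The proof of Theorem 2 is now complete. This section shows that the correction in Remark 1 is needed and determines where the published version holds.

### 3.1 A Counterexample with a Unique Optimal Allocation

Take $\boldsymbol\mu=(0,2,4,6)$, $\boldsymbol\sigma=(5,1,1,8)$, and $\delta=3$, so that $\ell=2$. Let $\boldsymbol\alpha=(25,0,3,32)/60$. For $x\in[0,4]$,

$$120\,\boldsymbol\alpha^\top\mathbf c_3(x)=x^2+3(4-x)^2,\qquad120\,\boldsymbol\alpha^\top\mathbf c_4(x)=x^2+\tfrac12(6-x)^2.$$

By convexity, the stationary points $x_3=3$ and $x_4=2$ are the global minimizers. Both rates equal $1/10$, and

$$\mathbf g_3=\left(\tfrac9{50},\tfrac12,\tfrac12,0\right),\qquad\mathbf g_4=\left(\tfrac2{25},0,0,\tfrac18\right).$$

It follows that $S_1=\frac9{25}+\frac{16}{25}=1$ and $S_2=1+0=1$. By Theorem 2, $\boldsymbol\alpha$ is optimal. Yet $\alpha_2=0$ and $S_2=1$, contrary to the strict inequality.

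To check uniqueness, let $\boldsymbol\beta$ be optimal and put $p_i=60\beta_i/\sigma_i^2$. Its two rates equal $1/10$, and its minimizers are $x_4=2$ and $x_3=3$ by Corollary 4. Stationarity and the rate at these two points give

$$2p_1=4p_4,\qquad4p_1+16p_4=12,\qquad3p_1+p_2=p_3,\qquad9p_1+p_2+p_3=12.$$

The only solution is $\mathbf p=(1,0,3,\frac12)$, so $\boldsymbol\beta=\boldsymbol\alpha$.

### 3.2 The Exceptional Instances

When $\ell=1$, every optimal allocation has $\alpha_1>0$, since otherwise $\boldsymbol\alpha^\top\mathbf c_2(\mu_2)=0$. The strict and weak versions then agree.

Suppose that $\ell\ge2$ and fix a good system $i$. Delete it, leaving the other systems labeled good or bad as before. Section 2 applies to this reduced problem because every good mean is still below every bad mean. Let $y_j$ be the minimizers shared by its optimal allocations, and define $\tau_i\ge0$ by

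$$\tau_i^2=\sum_{j>\ell}\sigma_j^2\,\frac{[(y_j-\mu_i)^+]^2}{(\mu_j-y_j)^2}.$$

The threshold $\tau_i$ does not depend on $\sigma_i$.

**Proposition 5** In the original problem:

- if $\sigma_i<\tau_i$, then every optimal allocation has $\alpha_i>0$;
- if $\sigma_i>\tau_i$, then every optimal allocation has $\alpha_i=0$ and $S_i<1$; and
- if $\sigma_i=\tau_i$, then some optimal allocation has $\alpha_i=0$ and $S_i=1$.

Hence the published equivalence holds if and only if $\sigma_i\ne\tau_i$ for every good $i$. For fixed means, this is true for Lebesgue-almost every $\boldsymbol\sigma\in(0,\infty)^k$.

*Proof.* Extend any optimal allocation $\boldsymbol\gamma$ of the reduced problem by setting $\gamma_i=0$. This leaves the functions $\boldsymbol\gamma^\top\mathbf c_j$ unchanged. Thus $\boldsymbol\gamma$ satisfies (i), satisfies (ii) for the other good systems, and has $S_i(\boldsymbol\gamma)=\tau_i^2/\sigma_i^2$. By Theorem 2, it is optimal for the original problem exactly when $\sigma_i\ge\tau_i$. Conversely, every optimal allocation with $\alpha_i=0$ is such an extension. This proves the first and third cases.

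In the second case, Corollary 4 gives $S_i=\tau_i^2/\sigma_i^2<1$ at every optimal allocation. Condition (ii) then forces $\alpha_i=0$.

Finally, consider the set of $\boldsymbol\sigma$ for which some optimal allocation has $\alpha_i=0$ and $S_i=1$. This set is closed in $(0,\infty)^k$. Indeed, along a convergent sequence in the set, a subsequence of the corresponding allocations converges to an optimal allocation. The minimizers $x_j$ converge by uniqueness, and $S_i$ converges because the limiting denominators are positive. The set meets each line parallel to the $\sigma_i$-axis in at most one point, so it is null by Fubini's theorem. ∎

**Remark 3** For $k=3$ and $\ell=2$, put $\rho_i=(\mu_3-\mu_i)/(\sigma_3+\sigma_i)$. After System 2 is deleted, Condition (ii) gives $y_3=\mu_3-\sigma_3\rho_1$, so $\tau_2=((\mu_3-\mu_2)/\rho_1-\sigma_3)^+$. The equation $\sigma_2=\tau_2$ becomes $\rho_1=\rho_2$, which is the boundary in Proposition 7 of Kim and Eckman (2024).

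## 4 CONCLUSION

This paper derives the optimality conditions for the PGS from one structural fact: the minimizer defining an active error rate lies below every bad mean. Two explicit directions then give necessity, and one weighted sum gives sufficiency. The same argument shows that the condition for a good system with a zero ratio must allow equality, and it identifies the instances where equality occurs. The resulting test for a zero ratio requires solving a problem with one fewer system. Whether there is a closed-form test for general $k$ is not settled here.
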